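\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Zd}{\mathcal{Z}_{0}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pf}{\medskip\noindent\emph{Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\LARGE \bf Exact feasibility of a sum of squares program\\
for learning control of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, De Persis and Tesi learn controllers for polynomial systems with a
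constant input matrix from noise-free data, using a sum of squares program
built on a dictionary of monomials. We determine the plants and dictionaries
for which this program succeeds. When the dictionary and derivative data have
full row rank, the program, with no bound on its degree, is equivalent to a
constant linear matrix inequality with blocks no larger than the state
dimension. A Hautus test then decides whether some solution is asymptotically
stabilizing, in which case an explicit solution is globally so. The resulting
class of plants is narrow. In contrast, for sufficiently rich data and at least
two states, a variant of the program written in suitable polynomial coordinates
succeeds on a compact set exactly when the plant can be exponentially
stabilized on that set by continuously differentiable feedback.
\end{abstract}

\section{Introduction}
Data-driven control of a nonlinear system usually starts from a dictionary of
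functions that is known to span the dynamics. For polynomial systems, the
design of \cite{GDT20} combines the data-based representation of \cite{DT20}
with the sum of squares (SOS) synthesis of \cite{PPW04}. A single vector of
monomials $Z(x)$ describes the plant, parametrizes the controller and generates
the Lyapunov function. This gives a convex program, but it ties the Lyapunov
function to the dictionary. It is reported in \cite[Sec.~III-C]{GDT20} that
some dictionaries make the program infeasible, without a criterion for
recognizing them.

Subsequent work has mostly modified the program. In \cite{GDT22}, the Lyapunov
function is built on a second vector $\hat Z(x)$ and noisy data are allowed.
Alternating SOS programs are used in \cite{BDT22}, density functions in
\cite{HCCW25a}, and state-dependent Lyapunov matrices in \cite{HCCW25b}. A
survey is given in \cite{MSA23}.

The closest analysis of the original program is \cite[Sec.~3]{HCCW25a}. It
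observes that the strict inequality used to certify asymptotic stability forces
the Jacobian of $Z$, or of $\hat Z$, to have full row rank away from the
origin, so these vectors can be no longer than the state. It also gives two
planar plants on which the strict inequality fails for natural choices of these
vectors, one of them the example of \cite{GDT20}. This does not settle what the
program can do, because the program also has non-strict solutions and these may
be asymptotically stabilizing. We therefore ask: \emph{for which plants and
dictionaries is the program feasible, and when does it have an asymptotically
stabilizing solution?}

We answer both parts for noise-free data, a constant input matrix and every
dictionary allowed in \cite{GDT20}, under rank conditions on the data that
asymptotic stabilization by the program requires in any case. The results are
as follows.
\begin{itemize}
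\item[(i)] The program is equivalent to a small constant linear matrix
inequality (LMI), and its SOS relaxation is lossless (Theorem~\ref{th:lmi}).
\item[(ii)] An asymptotically stabilizing solution exists if and only if a
Hautus test holds, and then an explicit one is globally asymptotically
stabilizing (Theorem~\ref{th:gas}). Both plants of \cite{HCCW25a} pass the
test.
\item[(iii)] If $Z$ contains the state and the data identify the plant,
feasibility does not depend on the coefficients of the nonlinear terms. For one
input and a controllable linearization, it is read off the zeros of one
transfer function (Theorem~\ref{th:lin}).
\item[(iv)] For such data and at least two states, the rank restriction of
\cite{HCCW25a} excludes no plant that is exponentially stabilizable on a
compact set by $C^1$ feedback, once $\hat Z$ may be a polynomial automorphism
(Theorem~\ref{th:conv}). This is an existence result without a degree bound.
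\end{itemize}

The controller in (i) is an instance of interconnection and damping assignment
\cite{OSME02}, which is known to be an LMI problem for linear plants
\cite{PSM02}, and (ii) uses an invariance argument in the style of \cite{JQ78}.
The conditions in (iii) turn out to be those found in \cite{SPV21} for feedback
equivalence to a negative imaginary system. Result (iv) refines the existence
of polynomial and SOS Lyapunov functions on compact sets \cite{Peet09,PP12}.
Coordinates in which the squared norm is a Lyapunov function are constructed
under weaker hypotheses in \cite{GSW99,KS25}, but they are not polynomial. Our
proof of (iv) rests on Moser's method \cite{Moser65} and an approximation lemma
of Turaev \cite{Turaev15}.

Section~\ref{sec:pre} recalls the program and two auxiliary results.
Section~\ref{sec:main} contains the theorems and their proofs,
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

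\emph{Notations.}
\begin{itemize}
\item[--] $\He(M)=M+M^\top$, and $M^\dagger$ is the pseudoinverse;
\item[--] $M\succ0$ ($M\succeq0$): $M$ is symmetric and positive definite
(semidefinite);
\item[--] $e_i$: the $i$th unit vector of $\R^n$;
\item[--] $x^\beta=x_1^{\beta_1}\cdots x_n^{\beta_n}$, of degree $|\beta|$;
\item[--] $\R^n_*$: the set of points with no zero coordinate;
\item[--] $\phi'$: the Jacobian matrix of a map $\phi$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
\subsection{The data-driven SOS program}
The plant is
\begin{align}\label{plant}
\dot x=AZ(x)+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{align}
with $A$ and $B$ constant and unknown. The \emph{dictionary} $Z(x)$ lists $N$
distinct monomials $x^\beta$, which we index by their exponents. We write
$J=Z'$. The samples of $u$, $Z(x)$ and $\dot x$ at $T$ instants form the
columns of $U_0$, $\Zd$ and $X_1$, so that $X_1=A\Zd+BU_0$. The next two
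assumptions are in force throughout.

\begin{assumption}\label{as:Z}
The origin is the only zero of $Z$. Equivalently, $Z$ has no constant entry and
contains a pure power of each variable.
\end{assumption}

\begin{assumption}\label{as:rank}
$\rank\Zd=N$ and $\rank X_1=n$.
\end{assumption}

\medskip
A polynomial matrix is SOS if it equals $H(x)^\top H(x)$ for a polynomial
matrix $H$.

\begin{proposition}\label{pr:gdt}
(\emph{SOS design} \cite[Lemma~1, Theorem~1]{GDT20})
Let $Y(x)$ be a $T\times N$ polynomial matrix such that $\Zd Y(x)=P\succ0$ is
constant and $-\He(JX_1Y)-\epsilon I$ is SOS for an SOS polynomial $\epsilon$.
Then $u=U_0Y(x)P^{-1}Z(x)$ gives the closed loop
\begin{align}\label{cl}
\dot x=X_1Y(x)P^{-1}Z(x),
\end{align}
whose origin is stable. It is globally asymptotically stable (GAS) if
$\epsilon(x)>0$ for $x\neq0$.
\end{proposition}

\medskip
A solution for some $\epsilon$ is also a solution for $\epsilon=0$. By
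\emph{the program} we therefore mean the search for $P$ and a polynomial $Y$,
of any degree, such that
\begin{align}\label{prog}
\Zd Y(x)=P\succ0,\qquad -\He(JX_1Y)\ \text{is SOS}.
\end{align}

\begin{remark}
(\emph{Rank conditions}) Assumption~\ref{as:rank} excludes no case in which the
program stabilizes asymptotically. The equality in \eqref{prog} implies
$\rank\Zd=N$, and if $v^\top X_1=0$ then $v^\top x$ is conserved along
\eqref{cl}. Where stated, we also use
\begin{align}\label{pe}
\rank\begin{bmatrix}U_0\\ \Zd\end{bmatrix}=N+m,
\end{align}
which means that the data determine $(A,B)$.
\end{remark}

\subsection{Polynomial automorphisms and positivity on a ball}
A \emph{polynomial automorphism} is a polynomial bijection of $\R^n$ with a
polynomial inverse. The following two results are needed only for
Theorem~\ref{th:conv}.

\begin{proposition}\label{pr:tur}
(\emph{Approximation} \cite[Lemma~2]{Turaev15})
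For $n\ge2$, every smooth diffeomorphism $\phi$ of $\R^n$ with $\det\phi'=1$
can be approximated arbitrarily well, in the $C^1$ norm on any compact set, by
polynomial automorphisms.
\end{proposition}

\begin{proposition}\label{pr:sh}
(\emph{Matrix Positivstellensatz} \cite{SH06})
A symmetric polynomial matrix that is positive definite on the ball
$|z|\le\rho$ equals $Q_0(z)+(\rho^2-|z|^2)Q_1(z)$ with $Q_0$ and $Q_1$ SOS.
\end{proposition}

\section{Feasibility and Asymptotic Stabilization}\label{sec:main}
\subsection{Structure of the solutions}
Let the $r$ rows of $[\,L\ \ {-G}\,]$ be a basis of the left kernel of
$[\,X_1^\top\ \ \Zd^\top\,]^\top$, so that $LX_1=G\Zd$. By
Assumption~\ref{as:rank}, both $L\in\R^{r\times n}$ and $G\in\R^{r\times N}$
have rank $r$. We choose the basis so that $LL^\top=I$. Under \eqref{pe}, the
rows of $L$ span the left kernel of $B$ and $G=LA$, so $L\dot x=GZ(x)$ is the
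unactuated part of the plant. If $r=0$, conditions on empty matrices are void.

Let $d_i$ be the least positive exponent of $x_i$ among the entries of $Z$, and
put
\begin{align*}
D(x)=\diag(d_ix_i^{d_i-1}),\qquad K(x)=J(x)D(x)^{-1}.
\end{align*}
The entries $\beta_ix^{\beta-d_ie_i}/d_i$ of $K$ are polynomials. Write
$D_0=D(0)$, $K_0=K(0)$ and $\bar G=GK_0$. Column $i$ of $\bar G$ is the
coefficient of $x_i^{d_i}$ in $GZ(x)$.

\begin{definition}
(\emph{Solitary variables and admissible pairs})
A variable $x_i$ is \emph{solitary} if it occurs in exactly one entry of $Z$.
That entry, which must be $x_i^{d_i}$, is also called solitary. Let
\begin{align*}
\cI&=\{i:\ d_i=1,\ x_i\text{ solitary}\},\\
\cO&=\{i:\ d_i\ge3\text{ odd, and }(x_i\text{ solitary or }Le_i=0)\}.
\end{align*}
A pair $(\Gamma,\Lambda)$ is \emph{admissible} if $\Gamma\in\R^{r\times n}$ has
zero columns outside $\cI$, and $\Lambda=\diag(\lambda_i)\succeq0$ has
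$\lambda_i=0$ outside $\cO$. For such a pair we set
\begin{align*}
\Theta=\Gamma-L\Lambda,\quad W=\Theta K_0^\top,\quad
R=\Theta\bar G^\top=WG^\top .
\end{align*}
\end{definition}

\medskip
Note that $\Gamma D=\Gamma$. The nonzero columns of $\Theta$ belong to solitary
variables, whose columns in $K$ are constant unit vectors. Hence
$\Theta K(x)^\top=W$ for all $x$, and the nonzero columns of $W$ belong to
solitary monomials.

\begin{lemma}\label{lem}
Let $M(x)$ be an $n\times N$ polynomial matrix such that $LM$ is constant and
$\He(JM)\preceq0$ on $\R^n$. Then there are an $n\times n$ polynomial matrix
$\Sigma$ and an admissible pair such that
\begin{itemize}
\item[(a)] $M=\Sigma K^\top$ and $L\Sigma=\Theta$;
\item[(b)] $\He(\Sigma D^{-1})\preceq0$ on $\R^n_*$, and
$\He(\Gamma L^\top)\preceq0$;
\item[(c)] if $d_i\ge2$ and $\lambda_i=0$, then $\Sigma e_i=0$ on $\{x_i=0\}$.
\end{itemize}
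\end{lemma}

\pf
\emph{Step 1: factorization.} On $\R^n_*$, the matrix $J$ has full column rank
by Assumption~\ref{as:Z}. If $J^\top v=0$ there, then $v^\top\He(JM)v=0$.
Semidefiniteness gives $0=\He(JM)v=JMv$, so $Mv=0$. Thus $M=\Phi J^\top$ for
the rational matrix $\Phi=MJ(J^\top J)^{-1}$, and $\He(\Phi)\preceq0$ on
$\R^n_*$. Column $\beta$ of $M$ is
\begin{align}\label{col}
M_\beta=\textstyle\sum_k\beta_k\,x^{\beta-e_k}\,\Phi e_k .
\end{align}
Taking for $x^\beta$ a pure power of $x_k$ shows that $\Phi e_k$ is a
polynomial vector divided by a power of $x_k$. Now fix $i$ and take $\beta$
with $\beta_i=d_i$. Neither $M_\beta$ nor the terms $k\ne i$ in \eqref{col}
contain negative powers of $x_i$, so the term $k=i$ contains none. Hence
$x_i^{d_i-1}\Phi e_i$ is polynomial. Therefore $\Sigma=\Phi D$ is polynomial
and $M=\Sigma K^\top$.

\emph{Step 2: only solitary columns survive.} Let $x^\alpha$ be an entry of $Z$
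that is not solitary. Then the exponents in $Z$ satisfy a relation
$\sum_\beta c_\beta\beta=0$ with $c_\alpha\ne0$. Indeed, if $x^\alpha$ involves
several variables, expand $\alpha$ in exponents of pure powers. If it is a
power of $x_i$, expand the exponent of another entry containing $x_i$ in
$\alpha$ and exponents of pure powers of the other variables.

The vector $v=(c_\beta x^{-\beta})_\beta$ satisfies
$(J^\top v)_i=x_i^{-1}\sum_\beta c_\beta\beta_i=0$. Hence
\begin{align*}
0=LMv=\textstyle\sum_\beta c_\beta\,x^{-\beta}\,LM_\beta .
\end{align*}
The vectors $LM_\beta$ are constant and the functions $x^{-\beta}$ are linearly
independent, so $LM_\alpha=0$. It follows that $LM=\Theta K^\top$ for a
constant $\Theta$ whose nonzero columns belong to solitary variables. As $K$
has full column rank on $\R^n_*$, we get $L\Sigma=\Theta$.

\emph{Step 3: the pair.} Set $\lambda_i=0$ if $d_i=1$. Let $d_i\ge2$. By
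continuity, $\He(D\Sigma)\preceq0$ on $\R^n$. Its $i$th diagonal entry
$2d_ix_i^{d_i-1}\Sigma_{ii}$ vanishes on $\{x_i=0\}$, so its whole $i$th column
vanishes there. This gives $D_{kk}\Sigma_{ki}=0$, and hence $\Sigma_{ki}=0$, on
$\{x_i=0\}$ for $k\ne i$. Thus, on that hyperplane,
\begin{align*}
\Sigma e_i=-\sigma_i(x)e_i,\qquad \Theta e_i=-\sigma_i(x)Le_i .
\end{align*}
The sign of the diagonal entry for small $x_i\neq0$ shows that $\sigma_i\ge0$,
and that $\sigma_i=0$ if $d_i$ is even.

If $Le_i\ne0$, then $\sigma_i$ is a constant, which is zero unless $x_i$ is
solitary and $d_i$ is odd. In this case set $\lambda_i=\sigma_i$. If $Le_i=0$,
set $\lambda_i=1$ for odd $d_i$ and $\lambda_i=0$ for even $d_i$. With
$\Gamma=\Theta+L\Lambda$, the pair is admissible and (c) holds. Finally, on
$\R^n_*$,
\begin{align*}
0\succeq L\He(\Sigma D^{-1})L^\top
=\He(\Gamma L^\top)-2L\Lambda D^{-1}L^\top .
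\end{align*}
Letting every coordinate tend to infinity completes (b).
\epf

\subsection{Reduction to a constant LMI}
\begin{theorem}\label{th:lmi}
(\emph{Exact feasibility})
Under Assumptions~\ref{as:Z} and~\ref{as:rank}, the following are equivalent:
\begin{itemize}
\item[(i)] the program \eqref{prog} is feasible;
\item[(ii)] some polynomial $Y$ and constant $P\succ0$ satisfy $\Zd Y=P$ and
$\He(JX_1Y)\preceq0$ on $\R^n$;
\item[(iii)] some admissible pair satisfies the LMI
\begin{align}\label{lmi}
(\Gamma-L\Lambda)\bar G^\top\succ0,\qquad \He(\Gamma L^\top)\preceq0,
\end{align}
where the first condition includes symmetry.
\end{itemize}
Given a solution of \eqref{lmi}, let $\Xi=I-L^\top L$ and
\begin{equation}\label{expl}
\begin{aligned}
S&=L^\top\Gamma-\Xi\Gamma^\top L-\Xi,\\
P^{-1}&=G^\top R^{-1}G+I-W^\dagger W,\\
Y&=\begin{bmatrix}X_1\\ \Zd\end{bmatrix}^\dagger
\begin{bmatrix}SJ^\top-\Lambda K^\top\\ P\end{bmatrix}.
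\end{aligned}
\end{equation}
Then $(P,Y)$ solves \eqref{prog}, and $\deg Y\le\deg Z-1$.
\end{theorem}

\pf
Clearly (i) implies (ii). Under (ii), $M=X_1Y$ satisfies $LM=GP$.
Lemma~\ref{lem} gives an admissible pair with $W=GP$ and
$\He(\Gamma L^\top)\preceq0$. Then $R=GPG^\top\succ0$, which proves (iii).

Assume (iii). The matrix that defines $P^{-1}$ is a sum of two positive
semidefinite terms. A vector in its kernel has the form $W^\top a$ with
$GW^\top a=Ra=0$, so it is zero. Hence $P\succ0$. Moreover
$P^{-1}W^\top=G^\top$, that is, $GP=W$. Direct computation gives
\begin{align}\label{S}
LS=\Gamma,\qquad \He(S)=L^\top\He(\Gamma L^\top)L-2\Xi\preceq-2\Xi .
\end{align}
For $M=SJ^\top-\Lambda K^\top$ we obtain
$LM=(\Gamma D-L\Lambda)K^\top=W=GP$. By the definition of $L$ and $G$, the
equations $X_1Y=M$ and $\Zd Y=P$ are therefore solvable, and \eqref{expl}
solves them. Finally,
\begin{align*}
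-\He(JM)=-J\He(S)J^\top+2KD\Lambda K^\top .
\end{align*}
This is SOS, because $\Xi\succeq0$ and the diagonal entries of $D\Lambda$ are
nonnegative multiples of even powers.
\epf

\begin{corollary}\label{cor}
(\emph{A counting obstruction})
Let $p$ count the variables $x_i$ that are not solitary or have even $d_i$. If
the program is feasible, then
\begin{align*}
p\le\rank\begin{bmatrix}U_0\\ \Zd\end{bmatrix}-N\le m .
\end{align*}
In particular, the program is infeasible if $m<n$ and $Z$ contains all
monomials of degrees one and two. If $p=m$, it can be feasible only when the
data identify the plant.
\end{corollary}

\pf
By \eqref{lmi}, $\Theta$ has rank $r$, and it has at most $n-p$ nonzero
columns. So $p\le n-r=\rank[\,X_1^\top\ \Zd^\top\,]-N$. The rows of $X_1$ lie
in the span of those of $U_0$ and $\Zd$.
\epf

\subsection{Asymptotic stabilization}
When $N>n$, a vector in the kernel of $J^\top$ forces $\epsilon=0$, so
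Proposition~\ref{pr:gdt} cannot certify asymptotic stability \cite{HCCW25a}.
The next result gives an exact test for every dictionary.

\begin{theorem}\label{th:gas}
(\emph{Hautus test})
Under Assumptions~\ref{as:Z} and~\ref{as:rank}, the following are equivalent:
\begin{itemize}
\item[(i)] for some solution of \eqref{prog}, the origin of \eqref{cl} is
locally asymptotically stable;
\item[(ii)] for some solution of \eqref{prog}, it is GAS;
\item[(iii)] some solution of \eqref{lmi} satisfies
\begin{align}\label{hautus}
\rank\,[\,\bar GD_0-j\omega L\ \ \ \bar G\Lambda\,]=r
\quad\forall\omega\in\R\setminus\{0\}.
\end{align}
\end{itemize}
For any pair as in (iii), the solution \eqref{expl} makes the origin GAS.
\end{theorem}

\pf
Condition \eqref{hautus} fails if and only if the equations
\begin{align}\label{mode}
L^\top\dot a=-D_0\bar G^\top a,\qquad \Lambda\bar G^\top a=0
\end{align}
have a nonzero solution $a(t)=\operatorname{Re}(e^{-j\omega t}a_\omega)$ with
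$\omega\ne0$. We also use two facts about the dictionary. If only the
coordinates in $\cI$ vary, then $K$ and $D$ are constant and $Z$ is affine. If
all other coordinates are zero, then $K=K_0$, $D=D_0$ and $Z=K_0x$.

\emph{(iii) implies (ii).} Use \eqref{expl}, and let
$V=\frac12Z^\top P^{-1}Z$ and $w=K^\top P^{-1}Z$, so that $\nabla V=Dw$. The
closed loop is $\dot x=f(x):=S\nabla V-\Lambda w$, and
\begin{align*}
\dot V=\nabla V^\top S\nabla V-w^\top D\Lambda w\le0 .
\end{align*}
The function $V$ is positive definite and radially unbounded. By LaSalle's
principle, it suffices to show that a solution $x(t)$ that is bounded on $\R$
and has $\dot V\equiv0$ is zero.

Along such a solution both terms of $\dot V$ vanish. With $\mu=L\nabla V$,
\eqref{S} gives
\begin{align*}
\nabla V=L^\top\mu,\quad S\nabla V=-S^\top\nabla V=-\Gamma^\top\mu,\quad
\Lambda Dw=0 .
\end{align*}
For $i\notin\cI$ we thus have $\dot x_i=-\lambda_iw_i$ and
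$\frac{d}{dt}x_i^{d_i}=-(\Lambda Dw)_i=0$. So these coordinates are constant,
and $\Lambda w=0$. Since $\Lambda L^\top\mu=\Lambda Dw=0$, we obtain
$\dot x=-\Theta^\top\mu$.

The solution therefore stays in an affine subspace on which $f$, $\nabla V$ and
$\mu$ are affine. Let $\bar x$ be a limit point of its time averages over
$[0,t]$ as $t\to\infty$. The averages of $\dot x$ tend to zero. Hence at
$\bar x$ we have $f=0$, $\Theta^\top\mu=0$ and $\nabla V=L^\top\mu$. As
$\Theta$ has rank $r$, it follows that $\nabla V(\bar x)=0$.

We claim that $\bar x=0$. Since $GZ(\bar x)=Lf(\bar x)=0$, the vector
$\zeta=P^{-1}Z(\bar x)$ equals $(I-W^\dagger W)Z(\bar x)$. Thus
$\zeta_\beta=\bar x^\beta$ for every monomial that is not solitary. Now
\begin{align*}
0=\bar x_i\,\partial_iV(\bar x)
=\textstyle\sum_\beta\beta_i\,\bar x^\beta\zeta_\beta,\qquad i=1,\dots,n .
\end{align*}
These equations give $\bar x^\beta\zeta_\beta=0$ for solitary monomials. In
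their sum $\sum_\beta|\beta|\bar x^\beta\zeta_\beta=0$ every term is then
nonnegative, and so zero. Hence $V(\bar x)=0$, which proves the claim.

Consequently $x(t)$ vanishes outside $\cI$, and $x=\Theta^\top a$ with $a$
bounded and $\dot a=-\mu$. Then $Z=W^\top a=PG^\top a$ and $w=\bar G^\top a$.
The identities $L^\top\mu=D_0w$ and $\Lambda w=0$ become \eqref{mode}. In
particular $\dot a=-LD_0\bar G^\top a$. Being bounded on $\R$, $a$ is a finite
sum of harmonics, each of which solves \eqref{mode}. The constant one vanishes
because $\bar x=0$, and the others vanish by \eqref{hautus}. So $x\equiv0$.

\emph{(ii) implies (i).} This is immediate.

\emph{(i) implies (iii).} Apply Lemma~\ref{lem} to $M=X_1Y$. As in the proof of
Theorem~\ref{th:lmi}, the resulting pair solves \eqref{lmi} and $W=GP$. Suppose
that it violates \eqref{hautus}, and let $a(t)$ be a nonzero sinusoid that
solves \eqref{mode}. Both $L^\top\dot a$ and $L^\top a$ lie in the range of
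$D_0$, so $\Lambda$ annihilates them. We show that
\begin{align*}
x(t):=\Gamma^\top a(t)=\Theta^\top a(t)
\end{align*}
solves \eqref{cl}.

This curve vanishes outside $\cI$, so $Z(x(t))=PG^\top a$, and the right side
of \eqref{cl} at $x(t)$ is $\Sigma\bar G^\top a$. If $d_i\ge2$, then either
$\lambda_i=0$ and $\Sigma(x(t))e_i=0$ by (c), or $(\bar G^\top a)_i=0$ by
\eqref{mode}. The right side therefore equals
\begin{align}\label{rhs}
\Sigma D_0\bar G^\top a=-\Sigma L^\top\dot a .
\end{align}
Next, \eqref{mode} gives $Ra=\Gamma D_0\bar G^\top a=-\Gamma L^\top\dot a$, so
\begin{align*}
\tfrac{d}{dt}\,a^\top Ra=-2\dot a^\top\Gamma L^\top\dot a\ge0 .
\end{align*}
By periodicity, $\dot a^\top\Gamma L^\top\dot a=0$ for all $t$.

Fix $t$ and put $v=L^\top\dot a(t)$. At every point of $\R^n_*$ we have $Dv=v$
and $v^\top\Sigma D^{-1}v=\dot a^\top\Gamma L^\top\dot a=0$. By (b),
\begin{align*}
\Sigma v=-D^{-1}\Sigma^\top v=-D^{-1}\Theta^\top\dot a=-\Gamma^\top\dot a .
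\end{align*}
By continuity, $\Sigma v=-\Gamma^\top\dot a$ on all of $\R^n$, so \eqref{rhs}
equals $\dot x(t)$. As $\Theta$ has rank $r$, $x(t)$ is a nonzero periodic
solution. Scaling $a$ makes it arbitrarily small, which contradicts (i).
\epf

\subsection{Dictionaries that contain the state}
Suppose that $x_1,\dots,x_n$ are entries of $Z$. Then $D=I$, $\cO=\emptyset$,
and $\cI$ indexes the variables that occur in no nonlinear entry. Let
$A_1=AJ(0)$ be the state matrix of the linearized plant, and let the subscript
$\cI$ select columns. A square matrix is \emph{Lyapunov stable} if its
eigenvalues have nonpositive real parts and those on the imaginary axis are
semisimple.

\begin{theorem}\label{th:lin}
(\emph{The linearization decides})
Let $Z$ contain the state, and let Assumption~\ref{as:rank} and \eqref{pe}
hold.
\begin{itemize}
\item[(a)] The program is feasible if and only if $(LA_1)_\cI$ has a right
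inverse $E$ such that $L_\cI E$ is Lyapunov stable. It then has a solution that
makes the origin GAS if and only if $(A_1,B)$ has no uncontrollable eigenvalue
$j\omega\neq0$.
\item[(b)] Feasibility is unchanged if the SOS constraint is replaced by
$\He(JX_1Y)\preceq0$ on any nonempty open set.
\item[(c)] Let $m=1$, $N>n\ge2$, and let $(A_1,B)$ be controllable. The program
is feasible if and only if the nonlinear entries of $Z$ involve a single
variable $x_k$ and
\begin{align*}
\nu(s)=e_k^\top\operatorname{adj}(sI-A_1)B
\end{align*}
has $\nu(0)\ne0$, degree at least $n-2$, no roots with positive real part, and
no multiple imaginary roots. In that case \eqref{expl} makes the origin GAS.
\end{itemize}
\end{theorem}

\pf
(a) Here $\bar G=LA_1$. With $\Gamma_\cI^\top=ER$, the LMI \eqref{lmi} reads
$\bar G_\cI E=I$, $R\succ0$, $\He(L_\cI ER)\preceq0$. Such an $R$ exists if and
only if $L_\cI E$ is Lyapunov stable. Condition \eqref{hautus} becomes
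$\rank L(A_1-j\omega I)=r$, that is, $\rank[\,A_1-j\omega I\ \ B\,]=n$.

(b) The identity $M=\Phi J^\top$ in Step~1 of Lemma~\ref{lem} is rational, so
it extends from any open set. Step~2 then gives $L\Phi=\Gamma$ with
$(\Gamma,0)$ admissible and $W=GP$. The inequality at a single point gives
$\He(\Gamma L^\top)\preceq0$. So \eqref{lmi} holds.

(c) Now $r=n-1$ and $|\cI|\le n-1$. A right inverse can exist only if $\cI$
omits exactly one index $k$. By Cramer's rule, $\nu(s)$ is the determinant of
$sI-A_1$ with column $k$ replaced by $B$. Multiplying this matrix on the left
by $[\,L^\top\ B\,]^\top$ shows that $\nu$ is a nonzero constant multiple of
$\det(sL_\cI-\bar G_\cI)$. Thus $\bar G_\cI$ is invertible if and only if
$\nu(0)\ne0$.

In that case the nonzero eigenvalues of $L_\cI\bar G_\cI^{-1}$ are the
reciprocals of the roots of $\nu$, and zero has multiplicity $n-1-\deg\nu$. By
controllability, $L(I-zA_1)$ has rank $n-1$ for every complex $z$. Deleting one
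column gives $\rank(L_\cI-z\bar G_\cI)\ge n-2$. So an eigenvalue is semisimple
if and only if it is simple, and (c) follows from (a).
\epf

In (c), the transfer function from $u$ to $x_k$ must thus have relative degree
at most two and be weakly minimum phase, with no zero at the origin. For
minimal square systems with no zero at the origin, the same conditions
characterize feedback equivalence to a negative imaginary system \cite{SPV21}.

\subsection{A converse theorem in polynomial coordinates}
By Theorem~\ref{th:lin}(b), shrinking the region does not remove the
obstructions above. We now follow \cite{GDT22} and build the Lyapunov function
on a second vector $\hat Z$ with $Z=H(x)\hat Z$. Condition (ii) below is a
noise-free, regional form of that design, with $P=I$, with $H=\Zd Y$ left free,
and with $\hat Z$ polynomial but not necessarily monomial.

\begin{theorem}\label{th:conv}
(\emph{Completeness on compact sets})
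Let $n\ge2$, let Assumptions~\ref{as:Z} and~\ref{as:rank} and \eqref{pe} hold,
and let $\mathcal X\subset\R^n$ be compact. The following are equivalent:
\begin{itemize}
\item[(i)] some $C^1$ feedback $u=\alpha(x)$ with $\alpha(0)=0$ makes the
origin of \eqref{plant} locally exponentially stable, with $\mathcal X$ in its
region of attraction;
\item[(ii)] there are a polynomial automorphism $\hat Z$ with $\hat Z(0)=0$,
constants $\rho,\epsilon>0$, a $T\times n$ polynomial matrix $Y$ and an SOS
matrix $Q$ such that $|\hat Z|<\rho$ on $\mathcal X$, $\Zd Y\hat Z=Z$, and
\begin{align}\label{reg}
-\He(\hat Z'X_1Y)-\epsilon I-(\rho^2-|\hat Z|^2)Q\ \text{ is SOS}.
\end{align}
\end{itemize}
Under (ii), one can take $\alpha=U_0Y\hat Z$.
\end{theorem}

\pf
Under (ii), the closed loop is $\dot x=X_1Y\hat Z$, and
$\frac{d}{dt}|\hat Z|^2\le-\epsilon|\hat Z|^2$ on the compact set
$\{|\hat Z|\le\rho\}$. This gives (i).

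Assume (i) and put $h=AZ+B\alpha$. Since $h'(0)$ is Hurwitz, there is a matrix
$C$ with $\det C>0$ such that $x^\top C^\top Ch\le-c|x|^2$, for some $c>0$, on
an ellipsoid $\{|Cx|\le\rho\}$. At some finite time, all solutions from
$\mathcal X$ lie in the interior of this ellipsoid. Both facts persist, with a
smaller $c$, if $\alpha$ is replaced by a polynomial that vanishes at $0$ and
is $C^1$-close to $\alpha$ on a large ball. So we may assume that $\alpha$ and
$h$ are polynomial.

Call a smooth diffeomorphism $\phi$ of $\R^n$ \emph{adapted} if $\phi(0)=0$
and, for some $\rho,c>0$, we have $|\phi|<\rho$ on $\mathcal X$ and
\begin{align}\label{adapt}
\phi^\top\phi'h\le-c|x|^2\quad\text{on }\Omega=\{|\phi|\le\rho\}.
\end{align}
Any smooth diffeomorphism $\tilde\phi$ that fixes $0$ and is close enough to
$\phi$ in $C^1$, on a ball containing $\Omega$, is also adapted. Indeed, if the
distance is $\delta$, the left side of \eqref{adapt} changes by
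$O(\delta)|x|^2$. Fix $\tilde\rho$ strictly between $\max_{\mathcal X}|\phi|$
and $\rho$. For small $\delta$, the connected set
$\{|\tilde\phi|\le\tilde\rho\}$ contains $0$ and misses $\partial\Omega$, so it
lies in $\Omega$. Also $|\tilde\phi|<\tilde\rho$ on $\mathcal X$.

\emph{Step 1: an adapted diffeomorphism.} Let $\varphi_t$ be the flow of the
complete vector field $\tilde h=h/(1+|h|^2)$. For large $t$, it maps
$\mathcal X$ into the interior of the ellipsoid. Since
$\varphi_t'\tilde h=\tilde h\circ\varphi_t$, the map $\psi=C\varphi_t$ is
adapted, and it preserves orientation.

Let $b$ be a smooth compactly supported function equal to one near $0$.
Subtracting $b(x/\delta)(\psi(x)-\psi'(0)x)$ from $\psi$ is a change of size
$O(\delta)$ in $C^1$, supported in a ball of radius $O(\delta)$. For small
$\delta$ the result is an adapted diffeomorphism. So we may assume that $\psi$
is linear near $0$.

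\emph{Step 2: making it volume preserving.} The function
$g=\det(\psi^{-1})'$ is positive, constant near $0$, and has infinite integral.
Let $\bar g(s)$ be its mean on the sphere of radius $s$. For $\theta$ on the
unit sphere, put
\begin{align*}
g_s(\theta)=\frac{g(s\theta)}{\bar g(s)},\qquad
\kappa(s)^n=n\int_0^s\bar g(\tau)\tau^{n-1}d\tau .
\end{align*}
Then $\kappa$ is linear near $0$, has positive derivative and is unbounded.

We apply Moser's method \cite{Moser65} on the unit sphere, which is connected
because $n\ge2$. Let $q_s$ be the zero-mean solution of
$\operatorname{div}\operatorname{grad}q_s=g_s-1$. Let $\chi_s$ be the time-one
map of the time-dependent field $\operatorname{grad}q_s/((1-t)g_s+t)$. This
flow transports the density $(1-t)g_s+t$, so $\chi_s$ has Jacobian determinant
$g_s$. It depends smoothly on $s$ and is the identity for small $s$.

Hence $\chi(s\theta)=\kappa(s)\chi_s(\theta)$ is a smooth diffeomorphism of
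$\R^n$ with $\det\chi'=g$, and $\phi=\chi\circ\psi$ has $\det\phi'=1$.
Moreover $|\phi|=\kappa(|\psi|)$, and $\kappa(s)\kappa'(s)/s$ has a positive
lower bound on $(0,\rho]$. So $\phi$ is adapted.

\emph{Step 3: making it polynomial.} Approximate $\phi$ by
Proposition~\ref{pr:tur} and subtract the value at $0$. This gives an adapted
polynomial automorphism $\hat Z$. Let $\rho$ now denote its radius in
\eqref{adapt}.

\emph{Step 4: the matrix inequality.} In the coordinates $z=\hat Z(x)$, the
closed loop is $\dot z=F_0(z)z$ for a polynomial matrix $F_0$, and
$z^\top F_0(z)z\le-c|z|^2$ on $|z|\le\rho$ for some $c>0$. Put
\begin{align*}
F(z)=F_0(z)-\gamma\,(|z|^2I-zz^\top),
\end{align*}
so that $F(z)z=F_0(z)z$. On the compact set $\{|z|\le\rho,\ |v|=1\}$, the
nonnegative function $|z|^2-(z^\top v)^2$ vanishes only if $z=0$ or
$v=\pm z/|z|$. In both cases $v^\top F_0(z)v\le-c$. By compactness,
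$\He(F)\prec0$ on the ball for large $\gamma$. The polynomial matrix
$M=(\hat Z')^{-1}F(\hat Z)$ satisfies $M\hat Z=h$. For small $\epsilon$,
Proposition~\ref{pr:sh} applied to $-\He(F)-\epsilon I$ gives \eqref{reg} with
$M$ in place of $X_1Y$.

\emph{Step 5: the data.} Every polynomial that vanishes at $0$ is a polynomial
combination of the entries of $\hat Z$. By \eqref{pe}, there is therefore a
polynomial $Y_0$ with $U_0Y_0\hat Z=\alpha$ and $\Zd Y_0\hat Z=Z$. Then
$X_1Y_0\hat Z=h=M\hat Z$. The matrix $Y=Y_0+X_1^\dagger(M-X_1Y_0)$ satisfies
$X_1Y=M$ and $Y\hat Z=Y_0\hat Z$, which proves (ii).
\epf

\subsection{Discussion}
\begin{enumerate}
\item \emph{Size of the test}: The LMI \eqref{lmi} has at most $n^2$ scalar
unknowns, whatever $N$, $T$ and $\deg Z$ are. Condition \eqref{hautus} depends
only on which $\lambda_i$ are positive. Since a sum of solutions of \eqref{lmi}
is a solution, it suffices to check it at one solution for which this set is
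largest.

\item \emph{Uncertain plants}: Let $N>n$, so that some monomial $x^\beta$ is
not solitary, and let $v^\top B=0$ with $v\ne0$. For a polynomial gain $F(x)$
with $\He(J(A+BF)P)\preceq0$, Steps~1 and~2 of Lemma~\ref{lem} force entry
$\beta$ of $v^\top AP$ to vanish. One matrix $P$ thus cannot serve an open set
of matrices $A$, which rules out a direct robust version of \eqref{prog} for
such plants.

\item \emph{Scope of Theorem~\ref{th:conv}}: Its Lyapunov function is a sum of
exactly $n$ squares, the fewest that allow a positive definite Hessian at the
origin. The condition is convex once $\hat Z$ and $\rho$ are fixed, but we give
no method for choosing $\hat Z$. There is no global analogue, already for
$B=0$, because a GAS and locally exponentially stable polynomial system may
have no global polynomial Lyapunov function \cite{AKP11}.
\end{enumerate}

\section{Examples}\label{sec:ex}
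The first three examples use any data that satisfy \eqref{pe}.

\emph{1) The plant of \cite{GDT20}.} Let $\dot x_1=x_2$, $\dot x_2=x_1^2+u$ and
$Z=(x_2,x_1^2)$. Then $L=[1\ \ 0]$, $\bar G=[0\ \ 1]$, $\cI=\{2\}$ and
$\cO=\emptyset$. The choice $\Gamma=[0\ \ 1]$ satisfies \eqref{lmi} and
\eqref{hautus}. Formula \eqref{expl} gives $P=I$ and
\begin{align*}
u=-x_2-2x_1^3-x_1^2 ,
\end{align*}
which makes the origin GAS. It has the same terms as the controller found
numerically in \cite{GDT20}.

\emph{2) The second plant of \cite{HCCW25a}.} Let $\dot x_1=x_2-x_1^2$ and
$\dot x_2=u$, with the same $Z$. Now $\bar G=[-1\ \ 1]$, and the same $\Gamma$
passes both tests. We obtain $2V=(x_2-x_1^2)^2+x_1^4$ and
\begin{align*}
u=(2x_1-1)(x_2-x_1^2)-2x_1^3 .
\end{align*}
The program thus makes the origin GAS for both plants on which its strict form
was shown to fail.

\emph{3) The role of $\Lambda$.} Let $\dot x_1=x_2$, $\dot x_2=-x_1+x_3^3$,
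$\dot x_3=u$ and $Z=(x_1,x_2,x_3^3)$. With $L=[I_2\ \ 0]$, the pair
\begin{align*}
\Gamma=\begin{bmatrix}0&1&0\\-1&0&0\end{bmatrix},\qquad
\Lambda=\diag(0,0,\lambda)
\end{align*}
solves \eqref{lmi}, and it satisfies \eqref{hautus} exactly when $\lambda>0$.
For $\lambda=1$ we get $u=(1+3x_3^2)(x_1-2x_3^3)$. The origin is GAS although
the linearization is not stabilizable.

\emph{4) One more integrator.} Let $\dot x_1=x_2$, $\dot x_2=x_3$ and
$\dot x_3=x_1^2+u$. Every dictionary for this plant contains $x_2$, $x_3$ and
$x_1^2$, so $\cI\subseteq\{2,3\}$, $\cO=\emptyset$ and $p\ge1$. By
Corollary~\ref{cor}, feasibility requires \eqref{pe}. Then $L=[I_2\ \ 0]$,
$\bar G=[0\ \ I_2]$ and $\Gamma=[0\ \ R]$, so
\begin{align*}
\He(\Gamma L^\top)=\begin{bmatrix}0&R_{11}\\R_{11}&2R_{21}\end{bmatrix}.
\end{align*}
This matrix is indefinite because $R_{11}>0$. Hence no monomial dictionary and
no data allow \eqref{prog} to stabilize this feedback linearizable plant
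asymptotically. Theorem~\ref{th:conv} applies to it on every compact set.

\section{Conclusions and Future Work}\label{sec:con}
For noise-free data of full rank and a constant input matrix, the SOS program
of \cite{GDT20} is equivalent to a constant LMI, and a Hautus test decides
whether it can stabilize asymptotically. Its success depends on how variables
are shared among the monomials of the dictionary. Under \eqref{pe} and for
$n\ge2$, a Lyapunov function that is quadratic in suitable polynomial
coordinates removes this restriction for exponential stabilization on compact
sets. It remains open to bound the degree of these coordinates, to compute them
from data, and to extend the feasibility test to state-dependent input
matrices.

\begin{thebibliography}{99}
\bibitem{GDT20} M.~Guo, C.~De Persis, and P.~Tesi, ``Learning control for
polynomial systems using sum of squares relaxations,'' arXiv:2004.00850, 2020.

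\bibitem{DT20} C.~De Persis and P.~Tesi, ``Formulas for data-driven control:
Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control},
vol.~65, no.~3, pp.~909--924, 2020.

\bibitem{PPW04} S.~Prajna, A.~Papachristodoulou, and F.~Wu, ``Nonlinear control
synthesis by sum of squares optimization: A Lyapunov-based approach,'' in
\emph{Proc. 5th Asian Control Conf.}, 2004, pp.~157--165.

\bibitem{GDT22} M.~Guo, C.~De Persis, and P.~Tesi, ``Data-driven stabilization
of nonlinear polynomial systems with noisy data,'' \emph{IEEE Trans. Autom.
Control}, vol.~67, 2022; arXiv:2011.07833.

\bibitem{BDT22} A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Data-driven control
via Petersen's lemma,'' \emph{Automatica}, vol.~145, 2022.

\bibitem{HCCW25a} H.~Huang, M.~K. Camlibel, R.~Carloni, and H.~J. van Waarde,
``Data-driven stabilization of polynomial systems using density functions,''
arXiv:2503.07092, 2025.

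\bibitem{HCCW25b} H.~Huang, M.~K. Camlibel, R.~Carloni, and H.~J. van Waarde,
``Feedback stabilization of polynomial systems: From model-based to data-driven
methods,'' arXiv:2505.14457, 2025.

\bibitem{MSA23} T.~Martin, T.~B. Sch\"on, and F.~Allg\"ower, ``Guarantees for
data-driven control of nonlinear systems using semidefinite programming: A
survey,'' arXiv:2306.16042, 2023.

\bibitem{OSME02} R.~Ortega, A.~van der Schaft, B.~Maschke, and G.~Escobar,
``Interconnection and damping assignment passivity-based control of
port-controlled Hamiltonian systems,'' \emph{Automatica}, vol.~38,
pp.~585--596, 2002.

\bibitem{PSM02} S.~Prajna, A.~van der Schaft, and G.~Meinsma, ``An LMI approach
to stabilization of linear port-controlled Hamiltonian systems,'' \emph{Syst.
Control Lett.}, vol.~45, pp.~371--385, 2002.

\bibitem{JQ78} V.~Jurdjevic and J.~P. Quinn, ``Controllability and stability,''
\emph{J. Differential Equations}, vol.~28, pp.~381--389, 1978.

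\bibitem{SPV21} K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Necessary and
sufficient conditions for state feedback equivalence to negative imaginary
systems,'' arXiv:2109.11273, 2021.

\bibitem{Peet09} M.~M. Peet, ``Exponentially stable nonlinear systems have
polynomial Lyapunov functions on bounded regions,'' \emph{IEEE Trans. Autom.
Control}, vol.~54, 2009.

\bibitem{PP12} M.~M. Peet and A.~Papachristodoulou, ``A converse sum of squares
Lyapunov result with a degree bound,'' \emph{IEEE Trans. Autom. Control},
vol.~57, 2012.

\bibitem{GSW99} L.~Gr\"une, E.~D. Sontag, and F.~R. Wirth, ``Asymptotic
stability equals exponential stability, and ISS equals finite energy gain---if
you twist your eyes,'' \emph{Syst. Control Lett.}, vol.~38, pp.~127--134, 1999.

\bibitem{KS25} M.~D. Kvalheim and E.~D. Sontag, ``Global linearization without
hyperbolicity,'' arXiv:2502.07708, 2025.

\bibitem{Moser65} J.~Moser, ``On the volume elements on a manifold,''
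\emph{Trans. Amer. Math. Soc.}, vol.~120, pp.~286--294, 1965.

\bibitem{Turaev15} D.~Turaev, ``Maps close to identity and universal maps in
the Newhouse domain,'' \emph{Commun. Math. Phys.}, vol.~335, 2015. Numbering as
in arXiv:1009.0858.

\bibitem{SH06} C.~W. Scherer and C.~W.~J. Hol, ``Matrix sum-of-squares
relaxations for robust semi-definite programs,'' \emph{Math. Program.},
vol.~107, pp.~189--211, 2006.

\bibitem{AKP11} A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo, ``A globally
asymptotically stable polynomial vector field with no polynomial Lyapunov
function,'' in \emph{Proc. 50th IEEE Conf. Decision and Control}, 2011.
\end{thebibliography}

\end{document}
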